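# Gaussian Complexity and Lipschitz Functions: The Best Factor for Two or More Functions

Claude

*Autonomous unpublished manuscript*

## Introduction

**Definition 1.** *Let $\mu\ne\delta_0$ be a distribution on $\mathbb R$ with mean zero, and let $r_1,\dots,r_l$ be independent with law $\mu$. For a real function class $F$ and a sample $x_1,\dots,x_l$ put*
$$\hat C_l(F)=\mathbb E\sup_{f\in F}\frac2l\Big|\sum_{i=1}^l r_if(x_i)\Big|.$$
*Uniform signs give the Rademacher complexity, and the standard normal law gives the Gaussian complexity.*

Ambroladze and Shawe-Taylor [1] prove the following two bounds. We quote the first for symmetric $\mu$, the case covered by their proof. Its Rademacher and Gaussian cases are also in Ledoux and Talagrand [2].

**Theorem 1 ([1]).** *Let $\mu$ be symmetric, and let $A:\mathbb R\to\mathbb R$ be $L$-Lipschitz with $A(0)=0$. Then $\hat C_l(A\circ F)\le2L\hat C_l(F)$. For odd $A$ the factor 2 is not needed.*

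**Theorem 2 ([1]).** *Let $H$ consist of the $L$-Lipschitz functions on $[0,1]$ that have a zero. In the Rademacher case, $\hat C_l(H)\le2L\hat C_l(\mathbf 1)$, where $\mathbf 1$ is the constant function.*

For both theorems they ask whether the factor 2 is necessary. For the first, their simulations gave no ratio above $4/3$. We study that question for any finite number of Lipschitz functions, as arises when one of several losses or activations is chosen from the data.

**Definition 2.** *Let $\kappa_n(\mu)$ be the least $\kappa$ such that*
$$\hat C_l(A_1\circ F\cup\dots\cup A_n\circ F)\le\kappa L\,\hat C_l(F)$$
*for all samples, all classes $F$ and all $L$-Lipschitz $A_1,\dots,A_n$ vanishing at 0. Define $\kappa_n^{\rm odd}(\mu)$ in the same way using only odd $A_j$.*

For Gaussian complexity we find $\kappa_n$ exactly for every $n\ge2$, and $\kappa_n^{\rm odd}$ for every $n\ge1$. For a single function we fall short of the exact value and prove $\sqrt2\le\kappa_1\le3/2$. In the last section we remove the factor 2 from Theorem 2.

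The closest earlier results that we know are these.

- For signs, Ledoux and Talagrand [2] show that 2 is optimal if each sample point has its own contraction. They use the identity at one point and an absolute value at another. Our examples adapt this idea, using separated scales to imitate different contractions.
- Diaconu [3] compares Gaussian suprema with absolute values, at the price of an additive term.
- Maurer's chain rule [4], like Gaussian concentration, gives growth of order $\sqrt{\log n}$, without the best constant.

## Best factors for Gaussian complexity

Let $\gamma,\gamma_1,\gamma_2,\dots$ be independent standard normal variables, and put
$$M_k=\mathbb E\max_{j\le k}|\gamma_j|.$$
Then
$$M_1=\sqrt{2/\pi},\qquad \frac{M_2}{M_1}=\sqrt2,\qquad \frac{M_4}{M_1}=\frac{12\sqrt2}{\pi}\arcsin\frac13=1.8357\ldots$$
A *Gaussian mixture* is the law of $s\gamma$, where $s\ge0$ is independent of $\gamma$ and $0<\mathbb Es<\infty$. The normal, Laplace and logistic laws are examples with finite variance.

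**Theorem 3.** *If $\mu$ is a Gaussian mixture with finite variance, then*
$$\kappa_n(\mu)=\frac{M_{2n}}{M_1}\quad(n\ge2),\qquad\qquad \kappa_n^{\rm odd}(\mu)=\frac{M_n}{M_1}\quad(n\ge1).$$
*These upper bounds hold for every Gaussian mixture. Both lower bounds hold for all $n\ge1$ and every $\mu$ with finite variance.*

So for $n\ge2$, giving up oddness costs exactly as much as doubling the number of functions.

**Theorem 4.**

*(a) Every Gaussian mixture satisfies $\kappa_1(\mu)\le3/2$. If its variance is finite, then also $\kappa_1(\mu)\ge\sqrt2$.*

*(b) There is an absolute constant $\eta>0$ with the following property. Let $\mu$ be standard normal, and put*
$$m=\mathbb E\sup_{f\in F}\Big|\sum_i\gamma_if(x_i)\Big|,\qquad \sigma^2=\sup_{f\in F}\sum_if(x_i)^2.$$
*If $m\ge1.43\,\sigma$ or $m\le(M_1+\eta)\sigma$, then Theorem 1 holds for $F$ with $\sqrt2$ in place of 2.*

*(c) For Rademacher complexity, $\kappa_1>1.54$.*

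Always $m\ge M_1\sigma$. Our Gaussian examples have $m=M_1\sigma$, so $\sqrt2$ is optimal in the second range of (b). By (a) and (c), the Gaussian and Rademacher constants differ. The passage from signs to normal variables used in [1] therefore cannot give the best Gaussian constant.

## Proofs

### The examples

Take a $d\times d$ matrix $(\varepsilon_{ki})$ of signs with orthogonal rows, where $d\ge2n$ is a power of 2. Fix an integer $R\ge2$. Let $f$ take the value $R^{-i}$ at exactly $R^{2i}$ sample points, for $i=1,\dots,d$, and let $F=\{f,-f\}$. Set
$$A_j(0)=0,\qquad A_j(R^{-i})=\varepsilon_{2j-1,i}R^{-i},\qquad A_j(-R^{-i})=\varepsilon_{2j,i}R^{-i}.$$
Interpolate linearly between these points and extend by constants. The Lipschitz constants are at most $(R+1)/(R-1)$.

On the sample, the $2n$ vectors $A_j\circ(\pm f)$ are orthogonal and have the same length as $f$. The ratio of the Gaussian complexities is therefore exactly $M_{2n}/M_1$. The odd functions with $A_j(\pm R^{-i})=\pm\varepsilon_{ji}R^{-i}$ give $M_n/M_1$. Now let $R\to\infty$.

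For any $\mu$ with finite variance, first repeat each sample point $q$ times, as in [1]. The sums divided by $\sqrt q$ are bounded in $L_2$. By the central limit theorem the ratio tends to the Gaussian one. This proves the lower bounds in Theorems 3 and 4(a).

For Theorem 4(c), take $A(t)=|t+1|-1$ and $F=\{\pm f\}$, where $f=(\sqrt q,1,\dots,1)$ has $q$ ones. Then $A\circ f=f$ and $A\circ(-f)=(\sqrt q-2,-1,\dots,-1)$. As $q\to\infty$, the ratio of the Rademacher complexities tends to
$$\frac{1+\mathbb E|\gamma|}{\mathbb E\max(1,|\gamma|)}=\frac{1.7978\ldots}{1.1666\ldots}>1.54 .$$

### Setting for the upper bounds

Assume $L=1$ and $\hat C_l(F)<\infty$. Write $r_i=s_i\gamma_i$ and condition on the $s_i$. Let $K$ be the closed convex hull of the vectors $\pm(s_if(x_i))_i$, $f\in F$. Put $\psi_j(t)=(s_iA_j(t_i/s_i))_i$, with a zero entry when $s_i=0$. We use only that $\psi_j$ is 1-Lipschitz in the Euclidean norm and that $\psi_j(0)=0$.

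Discarding the case $K=\{0\}$ and rescaling, assume $\max_K|t|=1$. For a standard Gaussian vector $g$, we must compare
$$Z=\max_{j\le n}\max_{t\in K}|\langle g,\psi_j(t)\rangle|\qquad\text{with}\qquad N=\max_{t\in K}\langle g,t\rangle .$$

Write $m=\mathbb EN$ and $G(u)=\Pr(N\le u)$. Let $\phi$ and $Q$ be the density and upper tail of $\gamma$, and let $P(u)=\Pr(|\gamma|\le u)$.

For nonnegative variables, write $U\preceq V$ if $\mathbb E\max(U,u)\le\mathbb E\max(V,u)$ for all $u\ge0$. Let $V^{(k)}$ denote the maximum of $k$ independent copies of $V$.

We use four published results.

**(T1)** *Sudakov–Fernique inequality with shifts* [5]. If $\psi$ is 1-Lipschitz on a compact set, then for bounded $a_t$,
$$\mathbb E\sup_t\big(\langle g,\psi(t)\rangle+a_t\big)\le\mathbb E\sup_t\big(\langle g,t\rangle+a_t\big).$$
If the set contains 0 and $\psi(0)=0$, shifting only the point 0 gives $\sup_t\langle g,\psi(t)\rangle\preceq\sup_t\langle g,t\rangle$.

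**(T2)** *Gaussian correlation inequality* [6]. Seminorms $Z_1,\dots,Z_k$ of $g$ satisfy $\Pr(\max_jZ_j\le u)\ge\prod_j\Pr(Z_j\le u)$.

**(T3)** *Isoperimetry* [7] *and Ehrhard's inequality* [8]. A convex 1-Lipschitz function of $g$ has the law of $h(\gamma)$ for some convex, nondecreasing, 1-Lipschitz $h$.

**(T4)** *S-inequality* [9]. Let $U$ be a seminorm of $g$ with $\Pr(U\le v)=P(v/b)$, where $v,b>0$. Then $\Pr(U\le u)\le P(u/b)$ for $u\le v$, and the reverse inequality holds for $u\ge v$.

By (T2), making seminorms independent increases their expected maximum. This idea goes back to Šidák [10]. Replacing the independent variables one at a time, we get
$$Z_j\preceq V\ \text{ for all } j\le k\quad\Longrightarrow\quad \mathbb E\max_{j\le k}Z_j\le\mathbb EV^{(k)}.\tag{1}$$

**The odd case.** If $\psi_j$ is odd, its absolute values can be omitted, so its supremum is $\preceq N$ by (T1). The variables $N$ and $(m/M_1)|\gamma|$ have equal means, so their distribution functions meet at some $v>0$. Then (T4) gives $N\preceq(m/M_1)|\gamma|$. By (1), $\mathbb EZ\le(M_n/M_1)m$, as required.

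### Two bounds for general functions

**Lemma 1.** *Let $K'\subset K$ be compact and contain 0. Represent $\max_{K'}\langle g,t\rangle$ as $h(\gamma)$ by (T3). Then $\max_{K'}|\langle g,\psi_j(t)\rangle|\preceq h(|\gamma|)$.*

*Proof.* Call the left side $U$. For $u\ge h(0)\ge0$, applying (T1) to $\pm\psi_j$ gives
$$\mathbb E(U-u)_+\le2\,\mathbb E(h(\gamma)-u)_+=\mathbb E(h(|\gamma|)-u)_+ .$$
For $u\le h(0)$, the quantity $\mathbb E\max(h(|\gamma|),u)$ is constant, while $\mathbb E\max(U,u)$ is nondecreasing. ∎

First take $K'=K$. From now on $h$ represents $N$, and $V=h(|\gamma|)$. By (1),
$$\mathbb EZ\le\mathbb EV^{(n)},\qquad\text{where}\quad \mathbb EV=m+D,\quad D=\mathbb E|N-h(0)|.\tag{2}$$

Next choose a unit vector $t^*\in K$. Cut $K$ into two closed halves $K_\pm$ along $K_0=K\cap(t^*)^\perp$. Let $N_\pm$ and $N_0$ be the maxima of $\langle g,t\rangle$ over these sets. The variables $N_\pm$ have a common representation $h_+(\gamma)$. Put $W=h_+(|\gamma|)$. Lemma 1 and (1), applied to all $2n$ pieces, give
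$$\mathbb EZ\le\mathbb EW^{(2n)}.\tag{3}$$

We will use (3) when the section $K_0$ is small and (2) otherwise. The next lemma controls (2).

**Lemma 2.** *We have $\operatorname{Var}N\le\frac12$ and*
$$\operatorname{Var}N\le\tfrac14\big(1+M_1^2+(m-M_1)^2\big),\qquad D^2\le0.7\operatorname{Var}N.$$

*Proof.* Let $w_k$ be the squared norm of the Hermite component of $N$ of degree $k$. Odd components vanish, and $\sum kw_k=\mathbb E|\nabla N|^2\le1$. Hence $\operatorname{Var}N$ is at most $\frac12$ and at most $\frac14+\frac12w_2$.

We have $w_2=\frac12\operatorname{tr}B^2$, where $B=\mathbb E[g\otimes\nabla N]$ is the averaged Hessian of $N$. By convexity and $|\nabla N|\le1$, its eigenvalues lie in $[0,M_1]$. By homogeneity they sum to $m\ge M_1$. It follows that
$$\operatorname{tr}B^2\le M_1^2+(m-M_1)^2.$$
For $m\le2M_1$ this is majorization. For larger $m$ use $\operatorname{tr}B^2\le M_1m$.

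For the last claim, integration by parts and the Cauchy–Schwarz inequality give
$$D=\int h'(x)Q(|x|)\,dx,$$
$$\int h'(x)\Big(1+\frac x7\Big)\phi(x)\,dx=\mathbb E\,h(\gamma)\Big(\gamma+\frac{\gamma^2-1}7\Big)\le\sqrt{\tfrac{51}{49}\operatorname{Var}N}.$$
Here $h'$ is nonnegative and nondecreasing, and $0.82^2\cdot51/49<0.7$. So it suffices to show, for all $a$, that
$$\int_a^\infty Q(|x|)\,dx-0.82\big(Q(a)+\phi(a)/7\big)\le0.$$

For $a\ge0$ the integral is at most $M_1Q(a)$, because the normal law has decreasing mean residual life. For $a=-s<0$ the expression equals
$$M_1-\phi(s)+sQ(s)-0.82\big(1-Q(s)+\phi(s)/7\big).$$
Its derivative is $Q(s)-0.82(1-s/7)\phi(s)$. Since $Q/\phi$ is convex, there is only one local maximum. It lies in $(0.8,0.85)$, and the value there is below $-0.002$. The limit at infinity is $M_1-0.82<0$. ∎

### Reduction to one parameter

Put $G_0(u)=\Pr(N_0\le u)$. The segment joining the maximizers in $K_+$ and $K_-$ meets $K_0$, so $\min(N_+,N_-)=N_0$. Also $\max(N_+,N_-)=N$. Thus
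$$2\Pr(N_+>u)=\Pr(N>u)+\Pr(N_0>u),$$
and the distribution function of $W$ is
$$G_W=(G+G_0-1)_+ .$$
The variables $|\langle g,t^*\rangle|$ and $N_0$ are independent, and both are at most $N$. Therefore
$$G\le PG_0.\tag{4}$$

Since $N_+\ge\langle g,t^*\rangle$, the function $e(x)=h_+(x)-x$ is nonnegative. It is nonincreasing by (T3). Hence
$$\mathbb EW^{(k)}-M_k=\int_0^\infty e\,d(P^k)\quad\text{is nonincreasing in }k.\tag{5}$$

Fix $k\ge2$ and $\theta\in(0,1)$. For $s,p,r\in[0,1]$ define
$$c=1+\theta+\dots+\theta^{k-1},\qquad \chi(s)=\begin{cases}s^k,&s\le\theta,\\ 1-c(1-s),&s\ge\theta,\end{cases}$$
$$\Lambda(p,r)=cp(1-r)-\chi(p)+\chi\big((pr+r-1)_+\big).$$
The function $\chi$ is increasing, convex and $c$-Lipschitz, and $\chi(s)\ge s^k$.

**Lemma 3.** *With $I=\int_0^\infty\Lambda(P,G_0)\,du$, we have*
$$\mathbb EW^{(k)}\le M_k+c(m-M_1)-I.$$

*Proof.* As $e$ is nonincreasing and $\chi(P)\ge P^k$,
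$$\int e\,d(P^k)\le\int e\,d\chi(P)=\int_0^\infty\big(\chi(P)-\chi(G_W)\big)\,du .$$
By (4) and the Lipschitz property of $\chi$, the last integrand is at most
$$\chi(P)-\chi\big((PG_0+G_0-1)_+\big)+c(PG_0-G)=c(P-G)-\Lambda(P,G_0).$$
Finally, $\int_0^\infty(P-G)\,du=m-M_1$. ∎

If $N_0\equiv0$, then $I=0$, and Lemma 3 will give the desired bounds directly. In the discussion of $I$ below, assume $N_0\not\equiv0$.

Two choices of parameters are used. For each, $\Lambda(p,\cdot)$ is convex. Where $y=pr+r-1>0$, its derivative is $-cp+(1+p)\chi'(y)$. This locates its minimizer $\rho(u)$ for $p=P(u)$.

- **Choice A:** $k=4$ and $\theta=P(0.65)=0.4843\ldots$, so that $c=1.8324\ldots<M_4/M_1$. Since $4\theta^2(1+\theta)<c$, the minimizer is $\rho=\min\{1,(1+\theta)/(1+P)\}$.
- **Choice B:** $k=2$, $\theta=\frac12$ and $c=\frac32$. The minimizer is $\rho=(1-z)(1+\frac34z)$, where $z=P/(1+P)$.

In both cases $\rho$ is nonincreasing. There is therefore a unique $v>0$ with $G_0(v)=\rho(v)$. Define $b(v)$ and $R_v$ by
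$$P\big(v/b(v)\big)=\rho(v),\qquad R_v(u)=P\big(u/b(v)\big).$$
As $v$ increases, $b(v)$ increases and $R_v$ decreases. By (T4),
$$G_0\le R_v\le\rho\ \text{ on }[0,v],\qquad G_0\ge R_v\ge\rho\ \text{ on }[v,\infty).\tag{6}$$
Convexity of $\Lambda(p,\cdot)$ now gives
$$I\ge\int_0^\infty\Lambda(P,R_v)\,du=\alpha(v)-\beta(v),\tag{7}$$
where
$$\alpha(v)=\int_0^v\big[\Lambda(P,R_v)-\Lambda(P,\rho)\big]du,\qquad \beta(v)=-\int_0^\infty\Lambda\big(P,\max(R_v,\rho)\big)du.$$
Both functions are nonnegative and nondecreasing, by the same convexity. Thus $I\ge\alpha(v')-\beta(v'')$ whenever $v'\le v\le v''$.

The set $K$ has now disappeared, and only finitely many explicit integrals remain. The tabulated bounds below were evaluated by Simpson's rule and weakened by at least $0.001$. The values in (9) and (11) come from the exact formula
$$\int_0^vP(u)P(u/b)\,du=\big(vP(v)+2\phi(v)\big)P(v/b)+2b\,\phi(v/b)P(v)-M_1\sqrt{1+b^2}\;P\Big(\frac{v\sqrt{1+b^2}}b\Big).\tag{8}$$

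### Proof of Theorem 3 for $n\ge2$

Use Choice A.

**Case 1: $v\le1.25$ or $N_0\equiv0$.** We claim that $I\ge0$.

Suppose first that $v\le0.85$, so that $b=b(v)<0.48$. Convexity of $\chi$ gives
$$\Lambda(p,r)\ge\big(cp-(1+p)\chi'(p)\big)(1-r).$$
Hence, by (7),
$$I\ge\int_0^{0.65}\big(cP-4P^3(1+P)\big)\,2Q(u/b)\,du-c\int_{0.65}^\infty2Q(u/b)\,du .$$
The first integrand is nonnegative. At $b=0.48$ the first term exceeds $0.084$, and the subtracted term is below $0.073$.

The function $s\mapsto\log Q(e^s)$ is concave. So when $b$ decreases, $Q(u/b)/Q(0.65/b)$ increases for $u<0.65$ and decreases for $u>0.65$. The right side therefore stays positive for all $b\le0.48$.

For $0.85\le v\le1.25$ use the following table.

| $v$ | 0.85 | 1.00 | 1.10 | 1.20 | 1.25 |
|---|---|---|---|---|---|
| $b(v)\approx$ | 0.4774 | 0.6395 | 0.7479 | 0.8568 | 0.9113 |
| $\alpha(v)>$ | 0.112 | 0.173 | 0.216 | 0.261 | |
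| $\beta(v)<$ | | 0.102 | 0.152 | 0.209 | 0.240 |

Each value of $\alpha$ exceeds the next value of $\beta$, which proves the claim. By (3), (5) and Lemma 3,
$$\mathbb EZ\le M_{2n}+c(m-M_1)\le\frac{M_{2n}}{M_1}\,m .$$

**Case 2: $v>1.25$.** By (4), (6) and (8),
$$m-M_1\ge\int_0^{1.25}P\,(1-R_{1.25})\,du>0.2185.\tag{9}$$
In particular, $m>1.016>1.273\,M_1$.

The mean of $V^{(2)}$ is the integral over $[0,1]$ of the quantile function of $N$ against the weight $8(s-\frac12)_+$. This weight has mean 1 and variance $\frac53$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\mathbb EV^{(2)}\le m+\sqrt{\tfrac5{12}\big(1+M_1^2+(m-M_1)^2\big)}\le\frac{M_4}{M_1}\,m .$$
The last inequality holds for all $m\ge1.01$.

To pass to general $n$, we show that
$$M_n-M_2\le1.273\,(M_{2n}-M_4).\tag{10}$$
The left side is $\int_0^\infty(P(x)^2-P(x)^n)\,dx$. Substitute $P(x)=P(t)^2$. It is then enough to prove $dx/dt\le1.273$.

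Put $s=P(t)$, and let $\lambda=\phi/Q$ be the normal hazard rate, which is increasing and 1-Lipschitz. Then
$$\frac{dx}{dt}=\frac{2s}{1+s}\cdot\frac{\lambda(t)}{\lambda(x)},\qquad \int_x^t\lambda=\ln(1+s).$$
Consequently $\lambda(t)/\lambda(x)\le1+\ln(1+s)/\lambda(x)^2$.

A square contains its inscribed disc, so $P(x)^2\ge1-e^{-x^2/2}$. This says that $\lambda(x)\ge M_1(1+s^2)$. Therefore
$$\frac{dx}{dt}\le\frac{2s}{1+s}\Big(1+\frac{\pi\ln(1+s)}{2(1+s^2)^2}\Big)\le\frac{2s}{1+s}+\frac{\pi\ln2}{4(1+s^2)} .$$
The last expression increases on $[0,1]$ and equals $1+\frac\pi8\ln2<1.273$ at $s=1$. This proves (10).

Since $h$ is 1-Lipschitz, $\mathbb EV^{(n)}\le\mathbb EV^{(2)}+M_n-M_2$. Together with (2), (9) and (10), this gives
$$\mathbb EZ\le\frac{M_4}{M_1}m+\frac m{M_1}(M_{2n}-M_4)=\frac{M_{2n}}{M_1}\,m .$$

Averaging over the $s_i$ completes the proof of Theorem 3. ∎

### Proof of Theorem 4(a), (b)

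Here $n=1$.

**(a)** Use Choice B, for which the table is as follows.

| $v$ | 0.7 | 0.8 | 0.9 |
|---|---|---|---|
| $b(v)\approx$ | 0.5125 | 0.6127 | 0.7168 |
| $\alpha(v)>$ | 0.060 | 0.078 | |
| $\beta(v)<$ | 0.062 | 0.096 | 0.136 |

If $v\le0.9$ or $N_0\equiv0$, then $I>-0.062$. Since $\frac32M_1-M_2>0.068$, Lemma 3 and (3) give $\mathbb EZ\le\frac32m$.

If $v>0.9$, then (4), (6) and (8) give
$$m-D=2\int_0^\infty\big(\tfrac12-G\big)_+du\ge\int_0^{0.9}(1-2PR_{0.9})\,du>0.553.\tag{11}$$
For $m\le1.106$ this implies $D\le m/2$. For $m\ge1.106$, Lemma 2 gives
$$D^2\le0.175\big(1+M_1^2+(m-M_1)^2\big)\le m^2/4 .$$
In both cases (2) yields $\mathbb EZ\le\frac32m$. Now average over the $s_i$.

**(b)** Our normalization is $\sigma=1$. If $m\ge1.43$, Lemma 2 gives $D\le\sqrt{0.35}\le(\sqrt2-1)m$, and (2) applies.

For $m$ close to $M_1$, use Lemma 3 with $k=2$ and $\theta=\sqrt2-1$. It suffices to show that $I\ge0$. We may assume $N_0\not\equiv0$, and we let $a>0$ be its median. By (4),
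$$m-M_1\ge\int_0^\infty P(1-G_0)\,du\ge\tfrac12\int_0^aP\,du .$$
Thus $a\to0$ as $m\to M_1$, uniformly in $K$. Moreover, for $a\le1$ the term $cP(1-G_0)$ contributes at least a fixed positive multiple of $a^2$ to $I$.

Since $\chi'(s)\le(c/\theta)s$, the remaining terms of $\Lambda(p,r)$ have total absolute value at most
$$(c/\theta)\,p\min\{p,\,2(1-r)\}\le5\,p^{3/2}(1-r)^{1/2}.$$
We have $P(u)\le u$, and (T4) gives $1-G_0(u)\le2Q(0.67u/a)$ for $u\ge a$. These terms therefore contribute $O(a^{5/2})$, with an absolute constant. Hence $I\ge0$ once $a$ is small enough. ∎

**Question.** Is $\kappa_1=\sqrt2$ for Gaussian complexity? By Theorem 4(b), a counterexample must have $M_1+\eta<m/\sigma<1.43$.

## Lipschitz functions on the interval

The second question of [1] has a complete answer.

**Theorem 5.** *Let $H$ be as in Theorem 2. For every symmetric $\mu$ with finite mean and every sample in $[0,1]$,*
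$$\hat C_l(H)\le L\,\hat C_l(\mathbf 1).$$
*Equality holds when all sample points equal 1.*

*Proof.* For $t\in[0,1]$ put $U_t=\sum_{x_i>t}r_i$ and $V_t=\sum_{x_i\le t}r_i$. If $f\in H$ and $f(a)=0$, then
$$\sum_ir_if(x_i)=\int_a^1f'(t)U_t\,dt-\int_0^af'(t)V_t\,dt .$$
The absolute value is at most $L\int_0^1\max(|U_t|,|V_t|)\,dt$, which depends on neither $f$ nor $a$.

For each $t$, the variables $U_t$ and $V_t$ are independent and symmetric. Hence
$$\mathbb E\max(|U_t|,|V_t|)=\tfrac12\mathbb E|U_t+V_t|+\tfrac12\mathbb E|U_t-V_t|=\mathbb E\Big|\sum_ir_i\Big|.$$
Integrating in $t$ gives the inequality. The equality case is the example $f(x)=Lx$ of [1]. ∎
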